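# Long Steps and Short Circuits for Linear Programming with Zero-, One-, or Two-Sided Bounds on the Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider the linear program of minimizing $c^\top x$ subject to $Ax=b$ and $\ell\le x\le u$, with $m$ equations and $p$ bounded variables. The path-following algorithm of Freund and Todd halves the barrier parameter in $O(\sqrt p)$ Newton steps, and that of Lee and Sidford needs $\tilde O(\sqrt m)$. We give bounds in terms of a third quantity, the size $\kappa$ of the largest circuit of the primal or of the dual slack space. For block-angular and stochastic programs, $\kappa$ has a bound independent of the number of blocks or scenarios.

We work in exact real arithmetic, and assume that a bound $\kappa$ and a point near the logarithmic central trajectory are given. The barrier parameter can then be halved deterministically with $\tilde O(\kappa^{2/3}p^{1/3})$ linear solves of the usual kind. After a one-time set-up, it can instead be halved with $O(\kappa^5\log^5p)$ matrix multiplications and $O(1)$ solves. These results improve the square-root bounds on solves and on parallel time when $\kappa$ is at most a small power of the dimensions. They do not improve them for unrestricted matrices.

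For arbitrary $A$, if some optimal solution has at most $h$ inactive bounds and $h$ is known, then from the same start we reach any inverse-polynomial primal accuracy with $\tilde O(h^{2/3}p^{1/3})$ solves.

**Key words:** linear programming, bounded variables, interior-point algorithms, circuits, parallel complexity.

## 1 Introduction

This paper concerns the cost of following the central trajectory of

$$(P)\qquad \min_x\ c^\top x\quad\text{s.t.}\quad Ax=b,\quad \ell\le x\le u,$$

where $A$ is $m\times n$ and entries of $\ell$ and $u$ may be infinite. Let $p$ be the number of variables with at least one finite bound.

Freund and Todd [8, Theorem 3.3] showed that $O(\sqrt p)$ Newton steps halve the barrier parameter, and with it a bound on the duality gap. Thus one may count bounded variables instead of inequalities. Lee and Sidford [12] showed that one may count equations: their randomized method uses $\tilde O(\sqrt m)$ linear solves for each halving of the error. Applied to the inequality form of the problem it uses $\tilde O(\sqrt{n-m})$. Put $\rho:=\min\{m,n-m\}$. As far as we know, $\tilde O(\sqrt\rho)$ is the best published general bound, both for linear solves and for parallel time with polynomially many processors.

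Structured problems often have $\rho$ of the order of $p$, although every minimal linear dependence among their columns is small. We show that one may count the size of these dependences. The relevant number $\kappa$ is defined in Section 2.2. It is always $O(\rho+1)$ and is unaffected by scaling. Our results are as follows.

1. The barrier parameter can be halved with $O(\kappa^5\log^5p)$ matrix multiplications of order $O(p\log p)$ and $O(1)$ solves (Theorem 4.1(a)). This requires a one-time set-up, whose cost depends logarithmically on the entries of one basis tableau. The parallel time per halving is polynomially smaller than $\sqrt\rho$ when $\kappa\le\rho^{1/10-\delta}$ and $n\le\rho^{O(1)}$. It is polylogarithmic whenever $\kappa$ is.

2. The barrier parameter can be halved with $\tilde O(\kappa^{2/3}p^{1/3})$ solves of the linear system used in [8] (Theorem 4.1(b)). For $\rho=\Theta(p)$ this is a polynomial improvement when $\kappa\le p^{1/4-\delta}$.

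3. With no restriction on $A$, a similar bound holds for computing a nearly optimal primal point, with $\kappa$ replaced by the number of inactive bounds at an optimal solution (Theorem 4.2).

Here $\delta>0$ is any constant. The first two results retain the conclusions of [8, Theorem 3.3] for the logarithmic barrier: strictly feasible primal and dual iterates, closeness to the trajectory, and the gap bound. They require a bound on $\kappa$, but no decomposition of $A$.

Several earlier results are related. Jiang, Kyng and Zöcklein [10] also take long steps, and solve general linear programs in matrix multiplication time. Their recentering is a sequential coordinate method that uses the full projection matrix. We do not improve on their total work. For block-structured problems, Cslovjecsek et al. [6, 7] give parallel algorithms with polylogarithmic running time, in which the exponent of the logarithm grows with the structural parameters. Our exponents are absolute constants, but our algorithms are only weakly polynomial. Cole et al. [5] bound a first-order method by the ratios of entries within circuits, with polynomial dependence on the dimension. We use only the cardinalities of circuits. Fewer than square-root many iterations are also known for unit-capacity flows, beginning with Mądry [13].

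The idea is to let each variable move in a box that grows with its use. An improving circuit can be obstructed only when one of its few variables is at the end of its box, and that box then grows geometrically. So each circuit is unobstructed most of the time.

We borrow several techniques. Multiplicative growth of variables is familiar from positive linear programming [1, 18], and piecewise-linear treatment of separable objectives from [9]. Our correctors are the oblivious routings of [11, 16], for a general subspace. The use of one preconditioner to build the next is in the spirit of [14], and the matrix problem that arises resembles that of [17]. The exponent $1/3$ comes from the method of Carmon et al. [3], which we use as a subroutine.

Section 2 develops the properties of circuits and correctors. Section 3 gives a procedure for an auxiliary packing problem and two implementations of it. Section 4 applies the procedure to $(P)$, and Section 5 has concluding remarks. One proof is deferred to the Appendix.

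**Notation.** The vector of ones is $e$. If $v$ is a vector, $V$ is the corresponding diagonal matrix. Inequalities, absolute values and quotients of vectors are componentwise, and $\|\cdot\|$ is the Euclidean norm. The symbol $\tilde O$ hides a fixed power of $\log p$. We assume exact real arithmetic, including square roots, exponentials and logarithms. Constants have not been optimized.

## 2 Slack spaces and their properties

### 2.1 Assumptions and centrality

We keep the assumptions of [8]: $\ell<u$, the matrix $A$ has rank $m$, there is a strictly feasible point, and the optimal set is nonempty and bounded. The columns of the free variables are then linearly independent. We also assume $p\ge2$.

Number the finite bounds $1,\dots,N$, so that $p\le N\le2p$. Let $v(x)\in R^N$ list their slacks $x_j-\ell_j$ and $u_j-x_j$, and write $v(x+d)-v(x)=Jd$. The map $J$ is injective on $\ker A$. Define

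$$L:=J(\ker A),\qquad \mathcal V:=\{v(x):Ax=b\},\qquad \mathcal W:=\{w: w^\top Jd=c^\top d\ \text{ for all } d\in\ker A\}.$$

Then $\mathcal V$ is a translate of $L$, and $\mathcal W$ is a translate of $L^\perp$.

A *solve* is the solution of one system with matrix

$$\begin{pmatrix}\Theta^2&A^\top\\ A&0\end{pmatrix},$$

where $\Theta$ is diagonal, positive on the bounded variables and zero on the others. This is system (2.20) of [8]. One solve minimizes any separable strictly convex quadratic over a translate of $L$. By passing to the complementary projection, it does the same for $L^\perp$.

Let $x(\mu)$ minimize $c^\top x/\mu-\sum_i\ln v_i(x)$ subject to $Ax=b$. As in [8], a strictly feasible $x$ is *$\frac12$-close to $x(\mu)$* if the Newton step $d$ for this problem satisfies $\|V^{-1}Jd\|\le\frac12$, where $v=v(x)$. By [8, Theorem 2.5], one solve then gives a strictly feasible dual solution with duality gap at most $\mu(p+\frac12\sqrt p)$.

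Call a pair of positive vectors $(v,w)\in\mathcal V\times\mathcal W$ *$\mu$-centered* if $\|Vw/\mu-e\|\le\frac12$.

**Proposition 2.1.** *A strictly feasible $x$ is $\frac12$-close to $x(\mu)$ if and only if $(v(x),w)$ is $\mu$-centered for some $w$.*

**Proof.** For any $w\in\mathcal W$, the scaled Newton step $V^{-1}Jd$ is the orthogonal projection of $e-Vw/\mu$ onto $V^{-1}L$. The orthogonal complement of this subspace is $VL^\perp$. So the norm of the projection is $\min_{w\in\mathcal W}\|Vw/\mu-e\|$. A value of at most $\frac12$ forces the minimizing $w$ to be positive. □

The definition of a centered pair is symmetric in $(v,L)$ and $(w,L^\perp)$.

### 2.2 Circuits

A *circuit* of a subspace $M$ is a nonzero vector of $M$ with minimal support. We call $M$ *$k$-short* if every circuit has at most $k$ nonzero entries. Positive diagonal scaling preserves this property. Every $z\in M$ has a *conformal decomposition* [15]: it is a sum of circuits whose nonzero entries have the signs of the corresponding entries of $z$.

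Throughout, $\kappa$ is an integer with $2\le\kappa\le N$ such that **$L$ or $L^\perp$ is $\kappa$-short**. We assume that $\kappa$ and the subspace concerned are known.

**Lemma 2.1.** *If $M$ is $k$-short and $M'$ is cut out of $M$ by $r$ homogeneous linear equations, then $M'$ is $(r+1)k$-short.*

**Proof.** Decompose a circuit $z$ of $M'$ conformally in $M$. The images of the summands under the $r$ equations add up to zero. By Carathéodory's theorem, a convex combination of at most $r+1$ summands lies in $M'$. By conformality it is nonzero and its support lies in that of $z$. The two supports are therefore equal. □

**Remark 2.1.** If $\ker A$ is $k$-short, conformal decomposition shows that $L$ is $2k$-short. In particular $L$ is always $2(m+1)$-short. Also $L^\perp$ is always $(n-m+1)$-short. Lemma 2.1 gives much smaller values in the following cases, whatever the numerical data.

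(a) Suppose the rows of $A$ are assigned to the nodes of a rooted tree with $t$ levels, at most $r$ to a node, and each column is supported on one root-to-leaf path. Removing the rows of the root leaves a block-diagonal matrix. By induction $\ker A$ is $(r+1)^t$-short.

(b) Consider a $t$-stage stochastic program in inequality form $By\le b$, with at most $r$ decision variables at each node of the scenario tree. Here $L^\perp=\ker B^\top$, which is $(r+1)^t$-short by (a).

(c) For a network with no undirected cycle longer than $k$, together with $r$ arbitrary side equations, $\ker A$ is $(r+1)k$-short.

In each case $m$ and $n-m$ can both be of order $p$.

### 2.3 Correctors

A *corrector* for $M\subseteq R^D$ is a matrix $E$ such that $Ez=0$ for $z\in M$, and $z-Ez\in M$ for all $z$. Convex combinations of correctors are correctors. For a vector $\lambda>0$, put

$$\|E\|_\lambda:=\max_i\sum_j|E_{ij}|\lambda_j/\lambda_i .$$

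Thus $|z|\le\lambda$ implies $|Ez|\le\|E\|_\lambda\,\lambda$.

**Theorem 2.1.** *If $M$ is $k$-short, then for every $\lambda>0$ it has a corrector with $\|E\|_\lambda\le k$.*

**Proof.** By scaling, assume $\lambda=e$. If $M=R^D$, take $E=0$. Otherwise write $M=\ker H$, with $H$ of full row rank. For a basis $B$ of $H$, let $E_Bz$ be the vector supported on $B$ with $HE_Bz=Hz$. This defines a corrector. Give $B$ a probability $\pi(B)$ proportional to $|\det H_B|$, and let $E:=\sum_B\pi(B)E_B$.

Row $i$ of $E_B$ vanishes unless $i\in B$. If $i\in B$, its diagonal entry is $1$, its other entries in $B$ vanish, and Cramer's rule gives

$$\pi(B)\,|(E_B)_{ij}|=\pi(B-i+j)\qquad(j\notin B).$$

Hence

$$\sum_j|E_{ij}|\le\sum_{B\ni i}\pi(B)+\sum_{B'\not\ni i}\pi(B')\,\#\{j\in B': B'-j+i\text{ is a basis}\}.$$

The indices counted in the last term lie in the circuit supported on $B'+i$, so there are fewer than $k$ of them. The row sum is therefore at most $k$. □

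(Averaging with weights $(\det H_B)^2$ gives the orthogonal projection [2]. It is the first power of the determinant that yields the bound.)

Call a corrector for a $k$-short subspace *good at $\lambda$* if $\|E\|_\lambda\le2k$. A *round* is a constant number of multiplications of matrices of order $O(D)$, together with entrywise operations. It takes parallel time $O(\log D)$ on $O(D^3)$ processors.

The average in Theorem 2.1 has exponentially many terms. However, a corrector that is nearly good can be used to compute one that is good.

**Theorem 2.2.** *Let $M\subseteq R^D$ be $k$-short. Given a corrector with $\|E\|_\lambda\le4k$, a corrector that is good at $\lambda$ can be computed in $O(k^4\ln^2 2D)$ rounds.*

The proof is in the Appendix. We call this operation a *renewal*.

If $E$ is good at $\lambda$ and the entries of $\lambda'/\lambda$ are within a factor two of one another, then $\|E\|_{\lambda'}\le4k$. So if $1/\chi\le\lambda'/\lambda\le\chi$ with $\chi\ge2$, geometric interpolation takes us from a corrector good at $\lambda$ to one good at $\lambda'$ in $O(\ln\chi)$ renewals.

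## 3 A packing problem

### 3.1 The growing-box procedure

The data in this section are a subspace $M\subseteq R^D$ with coordinates $0,\dots,D-1$, an integer $1\le h\le D$, and a vector of caps $a$ with $e\le a\le Re$ and $a_0\ge16$.

A *target* is a vector $\xi^*\in M$ such that

- $0\le\xi^*\le a$ and $\xi^*_0=a_0$, and
- $\xi^*$ is a sum of nonnegative vectors of $M$, called its *pieces*, each of whose supports contains at most $h$ indices $i$ with $\xi_i^*>1$.

If $M$ is $h$-short, the second condition follows from the first by conformal decomposition. The *packing problem* is to find $z\in M$ with

$$-e\le z\le3a,\qquad\text{and}\qquad z_0\ge a_0/16\ \text{ if a target exists.}\tag{3.1}$$

Fix $\theta\in(0,1]$ and put $T:=\lceil6h\ln R/\theta\rceil$, so that $1\le\theta T\le7h\ln R$. Start with $\lambda^1:=e$, and for $t=1,\dots,T$ do the following.

**Step 1.** Choose a price vector $y^t\in M^\perp$. Let $\tilde y^t$ be $y^t$ with $1$ subtracted from its coordinate $0$.

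**Step 2.** Put $\xi^t_i:=\min\{\lambda_i^t,a_i\}$ if $\tilde y_i^t<0$, and $\xi_i^t:=0$ otherwise.

**Step 3.** Put $\lambda^{t+1}:=\lambda^t+\theta\xi^t$.

Since $(\tilde y^t)^\top\xi^t\le0$, we always have

$$(y^t)^\top\xi^t\le\xi_0^t\le a_0.\tag{3.2}$$

We require that the rule for choosing prices also produce a vector $r$, such that

$$\sum_t(y^t)^\top\xi^t\ge-\frac{Ta_0}4,\qquad \sum_t\xi^t-r\in M,\qquad |r|\le\frac{\lambda^{T+1}}{2\theta}.\tag{3.3}$$

**Proposition 3.1.** *If (3.3) holds, then $z:=(\sum_t\xi^t-r)/T$ satisfies (3.1).*

**Proof.** Let $\bar\xi$ be the average of the $\xi^t$. Then $\lambda^{T+1}=e+\theta T\bar\xi$, so $|r|/T\le(e+\bar\xi)/2$. Hence

$$\tfrac12\bar\xi-\tfrac12e\le z\le\tfrac32\bar\xi+\tfrac12e,\tag{3.4}$$

which gives $-e\le z\le3a$.

Now let $\xi^*$ be a target. Say that $i$ is *stuck* at time $t$ if $\tilde y_i^t<0$ and $\lambda^t_i<\xi_i^*$. This is possible only if $\xi_i^*>1$. When it happens, $\lambda_i$ is multiplied by $1+\theta$. So each index is stuck at most $1+\ln R/\ln(1+\theta)\le3\ln R/\theta$ times. Each piece therefore has no stuck index in its support during at least $T/2$ steps.

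Let $\hat\xi^t$ be the sum of the pieces having no stuck index at time $t$. We claim that $\tilde y_i^t\xi_i^t\le\tilde y_i^t\hat\xi_i^t$ for every $i$. If $\tilde y^t_i\ge0$, the left side is zero. If $i$ is stuck, the right side is zero. In the remaining case $\tilde y_i^t<0$ and $\xi_i^t\ge\xi_i^*\ge\hat\xi_i^t$.

Summing over $i$ and using $(y^t)^\top\hat\xi^t=0$ gives

$$\xi_0^t\ge\hat\xi_0^t+(y^t)^\top\xi^t.$$

Averaging over $t$ gives $\bar\xi_0\ge a_0/2-a_0/4$. By (3.4), $z_0\ge a_0/8-\frac12\ge a_0/16$. □

### 3.2 Prices from a corrector

**Proposition 3.2.** *Suppose $M$ is $k$-short, $h=k$, and a corrector good at $e$ is given. Then the packing problem can be solved in $O(k^5\ln^3(DR))$ rounds.*

**Proof.** Put $K:=4k$ and $\theta:=1/(Ck^3\ln^2(DR))$, where $C$ is a large absolute constant. Let

$$\sigma:=\ln(2D(1+TR)).$$

Since $k\le D$, we have $\sigma=O(\ln(CDR))$. As $1\le\theta T\le7k\ln R$, for large $C$ we get

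$$T\ge4\sigma,\qquad 64K^2\theta^2T\sigma\le1.\tag{3.5}$$

Put $\eta:=\sqrt{\sigma/T}/K$, so that $\eta K\le\frac12$.

Renew the corrector at the current $\lambda^t$ once every $\lfloor1/(2\theta)\rfloor$ steps. No entry of $\lambda^t$ doubles between renewals, so the corrector $E^t$ in use satisfies $\|E^t\|_{\lambda^t}\le K$. Hence $g^t:=(E^t\xi^t)/\lambda^t$ has entries in $[-K,K]$.

Keep two positive vectors $\pi^+$ and $\pi^-$, with all entries initially $1/(2D)$. At time $t$ use

$$y^t:=\eta\,(E^t)^\top\big((\pi^+-\pi^-)/\lambda^t\big),$$

and afterwards multiply $\pi_i^\pm$ by $1\pm\eta g_i^t$. Since $E^t$ vanishes on $M$, we have $y^t\in M^\perp$.

The sum of all the weights starts at $1$ and changes at time $t$ by exactly $(y^t)^\top\xi^t$. It stays positive, which gives the first part of (3.3). By (3.2) it never exceeds $1+TR$. Using $\ln(1+s)\ge s-s^2$ for $|s|\le\frac12$, we obtain for all $i$ and $t$

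$$\Big|\sum_{s\le t}g_i^s\Big|\le\frac\sigma\eta+\eta K^2T=2K\sqrt{T\sigma}.$$

Take $r:=\sum_tE^t\xi^t$, so that $\sum_t\xi^t-r\in M$. We have $r_i=\sum_t\lambda_i^tg_i^t$, and $\lambda_i^t$ is nondecreasing in $t$. Summation by parts and (3.5) give

$$|r_i|\le4K\sqrt{T\sigma}\,\lambda_i^T\le\lambda_i^{T+1}/(2\theta).$$

Thus (3.3) holds. The steps take $O(T)=O(k^4\ln^3(DR))$ rounds. There are $O(\theta T)=O(k\ln R)$ renewals, each of $O(k^4\ln^2 2D)$ rounds. □

### 3.3 Prices from weighted projections

A *weighted projection* on $M$ is the minimization of a separable strictly convex quadratic over a translate of $M$. We use the following case of the result of Carmon et al. [3] on quasi-self-concordant functions.

**Fact 3.1.** *Let $F$ be a $C^3$ function on a Euclidean space, with $I\preceq\nabla^2F\preceq\beta I$ and*

$$|D^3F(x)[d,d,d']|\le\|d'\|\;d^\top\nabla^2F(x)d.$$

*Given $\tau\ge1$, a point within distance $\tau$ of the minimizer, and $\varepsilon\in(0,1)$, one can deterministically minimize $F$ to within $\varepsilon$ using $\tau^{2/3}\ln^{O(1)}(2\beta\tau/\varepsilon)$ gradient evaluations and linear systems with matrices $\nabla^2F(x)+sI$, $s\ge0$.*

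**Proposition 3.3.** *For any $M$ and $h$, the packing problem can be solved with $h^{2/3}D^{1/3}\ln^{O(1)}(DR)$ weighted projections on $M$.*

**Proof.** Choose $q=O(\ln(DR))$ with $q\ge3$, $q\ge\ln(1+7hR\ln R)$ and $\exp(q)\ln2>50qD$. Put

$$\theta:=\frac1{24q^2},\qquad\eta:=\frac1{12q},\qquad B:=10qD,\qquad\alpha:=\frac{Ta_0}{4B}.$$

Define

$$\psi(s):=\tfrac12s^2+\exp(q)\big[\ln(1+\exp(s-q))+\ln(1+\exp(-s-q))\big].$$

This function is even, convex and positive. It satisfies $\psi(0)\le2$, $\psi(q)>5B$, $1\le\psi''\le1+\exp(q)$ and $|\psi'''|\le\psi''$.

Write $\varsigma(s):=1/(1+\exp(-s))$. For $s\ge0$,

$$\psi''(s)\le2+\exp(q)\varsigma(s-q)\le3+\psi'(s),\qquad \psi'(s)\le\psi'(1)+s\psi'(s),$$

and $\psi'(1)<4$. Therefore, for all $s$,

$$\max\{|\psi'(s)|,\psi''(s)\}\le7+s\psi'(s).\tag{3.6}$$

*The rule.* We keep a vector $r$, initially zero, that is congruent modulo $M$ to the sum of the vectors $\xi^s$ chosen so far. Its potential is $\Phi:=\sum_i\psi(s_i)$, where $s_i:=\eta r_i/\lambda_i^t$.

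Let $G:=(\psi'(s_i))_i$, and let $G'$ be the orthogonal projection of $G$ onto $\{z/\lambda^t:z\in M\}$. At time $t$, first move $r$ within $r+M$ until $\|G'\|\le\varepsilon:=1/(TD)$. Then use

$$y^t:=\alpha\eta\,(G-G')/\lambda^t\in M^\perp,$$

and add $\xi^t$ to $r$.

Let $\Delta_t$ be the excess of $\Phi$ over its minimum on $r+M$ before the move. By strong convexity, the move lowers $\Phi$ by at least $\Delta_t-\varepsilon^2/2$.

*One coordinate.* Suppose $|s_i|\le q$ after the move. Drop the index $i$ and put $\nu:=\xi^t/\lambda^t\in[0,1]$. Updating $r$ and $\lambda$ changes $s$ by

$$\delta=\frac{\nu(\eta-\theta s)}{1+\theta\nu},\qquad|\delta|\le\tfrac32\eta\nu.$$

Since $|\psi'''|\le\psi''$ and $|\delta|\le\frac12$, we have $\psi(s+\delta)\le\psi(s)+\delta\psi'(s)+\delta^2\psi''(s)$. Using (3.6) and $3\eta^2=\theta/2$,

$$\begin{aligned}\psi(s+\delta)-\psi(s)-\eta\nu\psi'(s)&\le\eta\theta\nu|\psi'(s)|+\tfrac94\eta^2\nu\psi''(s)-\tfrac12\theta\nu\,s\psi'(s)\\&\le3\eta^2\nu\,(7+s\psi'(s))-\tfrac12\theta\nu\,s\psi'(s)\\&=\tfrac72\theta\nu\ \le\ 7\ln(1+\theta\nu).\end{aligned}$$

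Over time, the last terms add up to at most $7\ln(1+\theta TR)\le7q$.

*All coordinates.* We have $\eta G^\top(\xi^t/\lambda^t)\le(y^t)^\top\xi^t/\alpha+\eta\sqrt D\,\varepsilon$. The errors involving $\varepsilon$ total at most $1$, and initially $\Phi\le2D$. As $2D+7qD+1\le B$, at every moment

$$\Phi+\sum\Delta_t\le B+\frac1\alpha\sum(y^t)^\top\xi^t\le5B.\tag{3.7}$$

Here the sums run over the moves and steps already made, and the last inequality uses (3.2). Since $\psi(q)>5B$, this justifies the assumption $|s_i|\le q$ by induction.

The left side of (3.7) is nonnegative, which gives the first part of (3.3). At the end, $|r|\le q\lambda^{T+1}/\eta=\lambda^{T+1}/(2\theta)$, which gives the last part.

*Cost.* In the variables $s_i$, the restriction of $\Phi$ to the affine set satisfies the hypotheses of Fact 3.1. Each gradient evaluation and each linear system is a weighted projection on $M$. The distance to the minimizer is at most $\sqrt{2\Delta_t}$, and accuracy $\varepsilon^2/(2+2\exp(q))$ in value ensures $\|G'\|\le\varepsilon$.

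Try $\tau=1,2,4,\dots$, allowing each trial the budget of Fact 3.1, until the test on $G'$ succeeds. By (3.7) and concavity, the total cost is, up to a factor $\ln^{O(1)}(DR)$,

$$\sum_t(1+\Delta_t^{1/3})\le T+T^{2/3}(5B)^{1/3}.$$

Since $T=O(hq^2\ln R)$ and $h\le D$, the result follows. □

## 4 Following the central trajectory with long steps

### 4.1 The algorithm

By the symmetry noted in Section 2.1, we may assume that $L$ is the $\kappa$-short subspace. An iteration starts from a $\mu$-centered pair $(v,w)$ and produces a $\mu/2$-centered pair.

Put $g:=2w/\mu$, $\ \omega(s):=s-\ln(1+s)$, and

$$f(v'):=\sum_i\omega(g_iv_i'-1).$$

Up to a constant, $f(v')=g^\top v'-\sum_i\ln v_i'$, which is the barrier objective for $\mu/2$. Let $v^*$ be its minimizer on $v+L$, and write $\Delta(v'):=f(v')-f(v^*)$.

Since $1\le g_iv_i\le3$, we have $\Delta(v)\le f(v)\le N$. The optimality condition $(g-e/v^*)^\top(v^*-v)=0$ gives $g^\top v^*\le4N$, and hence

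$$v^*\le4Nv.\tag{4.1}$$

We reduce $\Delta$ in stages. Put

$$Q:=\lceil2000\log_2(20N)\rceil,\quad S:=3Q+1,\quad\zeta:=4^{-Q},\quad R:=8^Q,\quad\Gamma:=3N^2S.$$

A stage starts from a positive $\hat v\in v+L$ and a number $\bar\Delta\in[\frac1{20},N]$ with

$$f(\hat v)\le N,\qquad\Delta(\hat v)\le\bar\Delta,\qquad v^*\le2^Q\hat v.\tag{4.2}$$

Multiplying $\hat v_i$ by $1+s$ changes $f$ by

$$\phi_i(s):=(g_i\hat v_i-1)s+\omega(s).$$

From $\omega(s)\ge(s-1)/2$ and $f(\hat v)\le N$ we get $g_i\hat v_i\le2N+2$. So $|\phi_i'|\le3N$ on $[-\frac12,\infty)$.

We model $\phi_i$ by its values at the $S$ points

$$\mathcal T:=\{2^l:-Q\le l\le Q\}\cup\{-2^l:-Q\le l\le-1\}.$$

Introduce variables $\xi_{i\tau}$ for $1\le i\le N$ and $\tau\in\mathcal T$, and put

$$\mathsf d(\xi)_i:=\sum_\tau\operatorname{sgn}(\tau)\,\xi_{i\tau},\qquad\gamma_{i\tau}:=-\frac{\phi_i(\tau)}{\Gamma|\tau|}.$$

Then $\|\gamma\|_1\le1$. The stage solves the packing problem with $D=NS+1$, $h=2\kappa$, and

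$$M:=\{(\xi_0,\xi):\ \mathsf d(\xi)\in\hat V^{-1}L,\ \ \xi_0=\gamma^\top\xi\},\qquad a_{i\tau}:=\frac{|\tau|}\zeta,\qquad a_0:=\frac{\bar\Delta}{8\zeta\Gamma}.\tag{4.3}$$

The choice of $Q$ ensures that $e\le a\le Re$ and $a_0\ge16$. From the output $(z_0,z)$, form

$$d:=\frac\zeta{3S}\,\mathsf d(z),\qquad v^+:=\hat V(e+d)\in v+L.$$

The stage returns whichever of $\hat v$ and $v^+$ has the smaller value of $f$.

**Lemma 4.1.** *For the subspace $M$ of (4.3):*

*(i) $M$ is $2\kappa$-short;*

*(ii) a corrector for $L$ that is good at $\hat v$ yields, in $O(1)$ rounds, a corrector for $M$ that is good at $e$;*

*(iii) a weighted projection on $M$ takes two solves.*

**Proof.** (i) Let $M_1:=\{\xi:\mathsf d(\xi)\in\hat V^{-1}L\}$. Any two coordinates with the same $i$ support a nonzero vector of $M_1$. A circuit of $M_1$ containing no such pair is a signed copy of a circuit of $\hat V^{-1}L$. So $M_1$ is $\kappa$-short, and it remains so when an unconstrained coordinate $\xi_0$ is added. Apply Lemma 2.1 with $r=1$.

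(ii) After scaling we have a corrector $E$ for $\hat V^{-1}L$ with $\|E\|_e\le2\kappa$. The formula

$$(E_1\xi)_{i\tau}:=\operatorname{sgn}(\tau)\,(E\mathsf d(\xi))_i/S$$

defines a corrector for $M_1$ of norm at most $2\kappa$. The map

$$(\xi_0,\xi)\mapsto\big(\xi_0-\gamma^\top(\xi-E_1\xi),\ E_1\xi\big)$$

is then a corrector for $M$ of norm at most $2+2\kappa\le4\kappa$.

(iii) Attach a multiplier to the equation $\xi_0=\gamma^\top\xi$. The minimizer is affine in the multiplier, so two weighted projections on $M_1$ suffice. In each, minimize first over the $\xi_{i\tau}$ with $\mathsf d(\xi)$ fixed. What remains is a separable strictly convex quadratic on a translate of $\hat V^{-1}L$. □

**Proposition 4.1.** *If (4.2) holds, the stage returns a point $v'$ with*

$$v'\ge\Big(1-\frac2S\Big)\hat v,\qquad\Delta(v')\le\Big(1-\frac1{400S}\Big)\bar\Delta.$$

**Proof.** Let $\lambda_{i\tau}:=\zeta\max\{z_{i\tau},0\}/(3S|\tau|)$ and $d_i':=\sum_\tau\lambda_{i\tau}\tau$. By (3.1),

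$$0\le\lambda_{i\tau}\le1/S,\qquad|d_i-d_i'|\le\zeta/3.$$

The negative points of $\mathcal T$ have sum greater than $-1$. So $d_i'\ge-1/S$ and $d_i\ge-2/S$, which proves the first assertion.

By convexity and $\phi_i(0)=0$, we have $\phi_i(d_i')\le\sum_\tau\lambda_{i\tau}\phi_i(\tau)$. Using $|\phi_i'|\le3N$ and $z\ge-e$, we obtain

$$\phi_i(d_i)\le\frac\zeta{3S}\sum_\tau z_{i\tau}\frac{\phi_i(\tau)}{|\tau|}+2\zeta N.$$

Summing over $i$ gives

$$f(v^+)-f(\hat v)\le-\frac{\zeta\Gamma z_0}{3S}+2\zeta N^2.\tag{4.4}$$

If $\Delta(\hat v)\le\bar\Delta/2$, the second assertion is immediate. Otherwise we construct a target. Let $d^*:=v^*/\hat v-e$, whose entries lie in $(-1,2^Q]$. For each $i$ with $d_i^*\ne0$, choose $\tau_i\in\mathcal T$ of the same sign. Take $|d_i^*|/2\le|\tau_i|\le|d_i^*|$ if $|d_i^*|\ge2^{-Q}$, and $|\tau_i|=2^{-Q}$ if not.

Put $\xi_{i\tau_i}:=|d_i^*|/(2\zeta)$, with all other entries zero. This vector respects the caps and lies in $M_1$. Moreover

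$$\frac{|d_i^*|}{2|\tau_i|}\,\phi_i(\tau_i)\le\tfrac12\phi_i(d_i^*)+\zeta.$$

In the first case this follows from convexity. In the second it follows from $0\le\omega(s)\le s^2$ for $|s|\le\frac12$. Hence

$$\zeta\Gamma\,\gamma^\top\xi\ge\tfrac12\Delta(\hat v)-N\zeta\ge\bar\Delta/8.$$

So $\gamma^\top\xi\ge a_0$, and scaling down gives a target, by Lemma 4.1(i).

Therefore $z_0\ge a_0/16$, and the right side of (4.4) is at most

$$-\frac{\bar\Delta}{384S}+2\zeta N^2\le-\frac{\bar\Delta}{400S},$$

because $\bar\Delta\ge\frac1{20}$ and $4^Q\ge384000\,SN^2$. □

An iteration now runs as follows.

**Step 0.** Put $\hat v:=v$ and $\bar\Delta:=N$.

**Step 1.** While $\bar\Delta\ge\frac1{20}$, replace $\hat v$ by the result of a stage and multiply $\bar\Delta$ by $1-\frac1{400S}$.

**Step 2.** With one solve, find $\hat w\in w+L^\perp$ minimizing $\|2\hat V\hat w/\mu-e\|$.

**Proposition 4.2.** *The iteration uses $O(\ln^2N)$ stages, and $(\hat v,\hat w)$ is $\mu/2$-centered.*

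**Proof.** There are at most $j:=\lceil400S\ln(20N)\rceil$ stages. As long as Proposition 4.1 applies,

$$\hat v\ge\exp(-4j/S)\,v\ge(20N)^{-1601}v.$$

With (4.1) this gives $v^*\le2^Q\hat v$. So (4.2) holds at every stage by induction, and at the end $\Delta(\hat v)<\frac1{20}$.

The minimum in Step 2 is the norm of the projection of $\hat Vg-e$ onto $\hat V^{-1}L$. Suppose it exceeds $\frac12$. Let $d$ have length $\frac14$ and point opposite to this projection. Then

$$f(\hat V(e+d))-f(\hat v)\le(\hat Vg-e)^\top d+\|d\|^2<-\tfrac18+\tfrac1{16}<-\tfrac1{20},$$

a contradiction. □

### 4.2 Initialization and complexity

We start from a point $x^0$ that is $\frac12$-close to $x(\mu^0)$, as in [8, Theorem 3.3]. A construction of such a start is given in [8, Section 3.2]. Proposition 2.1 supplies a $\mu^0$-centered pair $(v^0,w^0)$.

The implementation by correctors needs a further *set-up*. Write $(V^0)^{-1}L=\ker H$, with $H$ of full row rank, using $(W^0)^{-1}L^\perp$ instead if $L^\perp$ is the short subspace. Compute any basis $B$ and its tableau $H_B^{-1}H$. Let $\chi\ge2$ bound the absolute row sums of this tableau.

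The corrector $E_B$ has norm at most $2$ at the scale that equals $\chi$ on $B$ and $1$ elsewhere. So $O(\ln\chi)$ renewals give a corrector that is good at $e$, and undoing the scaling makes it good at $v^0$. The set-up thus costs one tableau and $O(\kappa^4\log^2p\,\log\chi)$ rounds.

**Theorem 4.1.** *Suppose that the assumptions of Section 2.1 hold, that $L$ or $L^\perp$ is known to be $\kappa$-short, and that $x^0$ is $\frac12$-close to $x(\mu^0)$. The algorithm deterministically generates strictly feasible primal points $x^k$ and strictly feasible dual solutions such that, for $k=0,1,\dots$,*

*(i) $x^k$ is $\frac12$-close to $x(2^{-k}\mu^0)$, and*

*(ii) the duality gap is at most $2^{-k}\mu^0(p+\frac12\sqrt p)$.*

*It can be implemented so that each iteration takes either*

*(a) $O(\kappa^5\log^5p)$ rounds on matrices of order $O(p\log p)$ and $O(1)$ solves, after the set-up above; or*

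*(b) $\kappa^{2/3}p^{1/3}\log^{O(1)}p$ solves, with no set-up.*

**Proof.** Propositions 4.2 and 2.1 give (i), with $x^k$ recovered from its slacks by one solve. Then [8, Theorem 2.5] gives the dual solutions and (ii).

In each of the $O(\log^2p)$ stages we have $D=O(p\log p)$ and $\ln R=O(\log p)$. Lemma 4.1(iii) and Proposition 3.3 give (b).

For (a), keep a corrector for $L$ that is good at the current $\hat v$. By Lemma 4.1 and Proposition 3.2, a packing problem takes $O(\kappa^5\log^3p)$ rounds. A stage changes each entry of $\hat v$ by a factor in $[\frac12,2^{Q+1}]$. So $O(\log p)$ renewals restore the corrector, at a cost of $O(\kappa^4\log^3p)$ rounds. □

### 4.3 Problems with few inactive bounds

Proposition 3.3 does not need short circuits. It needs only a target in whose pieces few coordinates must grow. A sparse optimal solution provides one.

**Theorem 4.2.** *Suppose that the assumptions of Section 2.1 hold and that $x^0$ is $\frac12$-close to $x(\mu^0)$. Let $1\le h\le N$ be given, such that at some optimal solution at most $h$ of the finite bounds are inactive. For $\epsilon\in(0,1)$, a strictly feasible point with objective value within $\epsilon\mu^0$ of the optimum can be computed deterministically with*

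$$h^{2/3}p^{1/3}\log^{O(1)}(p/\epsilon)$$

*solves.*

**Proof.** Let $g:=w^0/\mu^0$. On $\mathcal V$, the function $g^\top v$ equals $c^\top x/\mu^0$ up to a constant. Let $v^*$ be the slack vector of the optimal solution in the statement. Since $\frac12\le g_iv_i^0\le\frac32$, we have

$$0\le g^\top v^*\le g^\top v^0\le2N,\qquad v^*\le4Nv^0.$$

Put $j:=\lceil256\ln(2N/\epsilon)\rceil$ and $R:=16N2^j$. We perform $j$ stages, keeping a point $\hat v$ and a bound $\bar\Delta\ge g^\top(\hat v-v^*)$. Initially $\hat v=v^0$ and $\bar\Delta=2N$.

Each stage solves the packing problem with parameter $h+1$ for

$$M:=\Big\{(\xi_0,\xi',\xi''):\ \xi'-\xi''\in\hat V^{-1}L,\ \ \xi_0=-\frac{32}{\bar\Delta}\,g^\top\hat V(\xi'-\xi'')\Big\}.$$

The caps are $16$ for $\xi_0$, $R$ for $\xi'$ and $1$ for $\xi''$. From the output $(z_0,z',z'')$, form

$$v^+:=\hat V\big(e+(z'-z'')/8\big),$$

and keep the better of $\hat v$ and $v^+$. By (3.1), $v^+\ge\hat v/2$. So $v^*\le R\hat v$ throughout.

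Suppose $g^\top(\hat v-v^*)\ge\bar\Delta/2$. The positive and negative parts of $v^*/\hat v-e$ then give a nonnegative vector of $M$ with $\xi_0\ge16$. Scale it down so that $\xi_0=16$. The only entries that can exceed $1$ are $\xi_0$ and the $\xi_i'$ with $v_i^*>0$. So this vector is a target with a single piece. Hence $z_0\ge1$, and the objective falls by at least $\bar\Delta/256$.

In either case we may multiply $\bar\Delta$ by $1-\frac1{256}$. After $j$ stages, $\bar\Delta\le\epsilon$. Weighted projections on $M$ take two solves, as in Lemma 4.1(iii), and Proposition 3.3 gives the count. □

This theorem does not produce a dual certificate. Also, every two-sided variable contributes at least one inactive bound, so the theorem is useful mainly when most bounded variables are one-sided.

## 5 Concluding remarks

### 5.1 Scope of the improvement

Theorem 4.1(a) shows that, once the set-up is complete, $m$ and $p$ affect the parallel time of a long step only through $\kappa$ and logarithmic factors. The price is the use of dense matrices and a large power of $\kappa$. Theorem 4.1(b) uses only the linear systems of [8], but retains a factor $p^{1/3}$. For a generic dense matrix $\kappa$ is of order $\min\{m,n-m\}$, and the bound of [12] remains better than both.

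### 5.2 Open questions

Since $\kappa=O(\rho+1)$, a bound of $\tilde O(\sqrt\kappa)$ solves per halving would contain both [12] and Theorem 4.1. We do not know whether even $\kappa^{O(1)}\log^{O(1)}p$ solves suffice. The obstacle in our approach is that the correctors of Section 2.3 need not be weighted orthogonal projections. It would also be useful to remove the dependence of the set-up on $\chi$, and to treat matrices with both linking rows and linking columns, for which neither slack space need be short.

## A Appendix

### A.1 Exponential weights

We record a standard bound for exponential weights with varying rates (see [4]).

**Lemma A.1.** *Let $G^t\in[-\beta_t,\beta_t]^{2D}$, where $\beta_t>0$ is nondecreasing, and let $\eta>0$. Let $Y^t$ be the probability vector proportional to $\exp(-(\eta/\beta_t)\sum_{s<t}G^s)$. Then for every probability vector $Y$ and every $t$,*

$$\sum_{s\le t}(G^s)^\top(Y^s-Y)\le\frac{\beta_t\ln(2D)}\eta+\frac\eta2\sum_{s\le t}\beta_s.$$

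**Proof.** Let $\eta_s:=\eta/\beta_s$ and $C^s:=\sum_{s'\le s}G^{s'}$, and put

$$\Omega(\vartheta,C):=-\frac1\vartheta\ln\Big(\frac1{2D}\sum_a\exp(-\vartheta C_a)\Big).$$

Hoeffding's lemma gives

$$(G^s)^\top Y^s\le\Omega(\eta_s,C^s)-\Omega(\eta_s,C^{s-1})+\eta\beta_s/2.$$

By the power-mean inequality $\Omega$ is nonincreasing in $\vartheta$, so $\Omega(\eta_s,C^s)\le\Omega(\eta_{s+1},C^s)$. The differences therefore sum to at most $\Omega(\eta_t,C^t)$, which is at most $\min_aC_a^t+\ln(2D)/\eta_t$. □

### A.2 Proof of Theorem 2.2

Scale so that $\lambda=e$, and put $K:=4k$. For every matrix $Z$, the matrix $E+(I-E)ZE$ is a corrector. Define

$$\mathcal R(Z):=E+(I-E)ZE-Z,$$

and let $\varphi_i(Z)$ be the $\ell_1$-norm of row $i$ of $\mathcal R(Z)$. It suffices to find $Z$ with $\|Z\|_e\le k$ and $\varphi_i(Z)\le k$ for all $i$.

Let $E^*$ be the corrector of Theorem 2.1. Since $EE^*=E$ and $E^*E=E^*$, we have $\mathcal R(E^*)=0$.

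Let $W:=|I-E|+I$, with entrywise absolute values. Its row sums are at most $K+2$. Changing row $j$ of $Z$ by a vector of $\ell_1$-norm one changes row $i$ of $\mathcal R(Z)$ by at most $KW_{ij}$ in $\ell_1$-norm. Put

$$C:=kK(K+2),\quad\sigma:=\ln(2D),\quad\eta:=\frac k{4C},\quad\vartheta:=\frac\eta{2C\sigma},\quad T:=\Big\lceil\frac{2\sigma^2}{\eta^2}\Big\rceil.$$

Comparison with $E^*$ shows that $\varphi_i(Z)\le2C$ whenever $\|Z\|_e\le k$.

Represent row $j$ of $Z$ as $k$ times a convex combination of the $2D$ signed unit vectors, with coefficient vector $Y_j$. The rows of $E^*$ have such representations. Start with $\pi^1:=e$, and at time $t=1,\dots,T$ do the following.

1. Put $\beta_j^t:=kK\sum_i\pi_i^tW_{ij}$. Choose each $Y_j^t$ as in Lemma A.1, from the earlier vectors $G^s_j$. This determines $Z^t$.

2. Let $U^t$ be the matrix of signs of $\mathcal R(Z^t)$, and define the affine function
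$$F_t(Z):=\sum_{i,l}\pi_i^tU_{il}^t\,\mathcal R(Z)_{il}.$$
Let $G_j^t$ be the coefficient vector of $Y_j$ in $F_t$. Its entries lie in $[-\beta_j^t,\beta_j^t]$.

3. Put $\pi_i^{t+1}:=\pi_i^t(1+\vartheta\varphi_i(Z^t))$.

Each such step takes $O(1)$ rounds, and each $\beta_j^t$ is positive and nondecreasing in $t$.

Write $\Sigma^t:=\sum_i\pi_i^t$, so that $\sum_j\beta_j^t\le C\Sigma^t$. We have $F_t(Z^t)=\sum_i\pi_i^t\varphi_i(Z^t)$ and $F_t(E^*)=0$. Adding Lemma A.1 over the rows gives

$$\Sigma^{t+1}-D=\vartheta\sum_{s\le t}F_s(Z^s)\le\frac{\Sigma^t}2+\frac{\eta^2}{4\sigma}\sum_{s\le t}\Sigma^s.$$

Since $\Sigma^t\le\Sigma^{t+1}$, it follows that $\Sigma^{t+1}\le2D+\frac{\eta^2}{2\sigma}\sum_{s\le t}\Sigma^s$. By induction,

$$\Sigma^{T+1}\le2D\exp\big(\eta^2T/(2\sigma)\big).$$

As $\vartheta\varphi_i(Z^t)\le1$, we also have $\ln\pi_i^{T+1}\ge\frac\vartheta2\sum_t\varphi_i(Z^t)$. For the average $\bar Z$ of the $Z^t$, convexity now gives

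$$\varphi_i(\bar Z)\le\frac2{\vartheta T}\Big(\sigma+\frac{\eta^2T}{2\sigma}\Big)=\frac{4C\sigma^2}{\eta T}+2C\eta\le4C\eta=k.$$

So $E+(I-E)\bar ZE$ is a corrector of norm at most $2k$. It is found in $O(T)=O(k^4\ln^2 2D)$ rounds. □
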